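# Branching Networks and the Scope of Forwards Induction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gittins (1979) asked for a simple characterization of the decision processes for which forwards induction is optimal. This paper gives a structural answer for discounted problems in which jobs are performed one at a time, outcomes are independent, retirement is permitted, and the finite set of available jobs may depend on the whole past. Forwards induction is optimal for every choice of discount factor, durations, outcome distributions and suitably integrable rewards if and only if two conditions hold. First, availability is governed by a precedence relation, which may be random. Second, the outcome of a job alters only self-contained parts of this relation that lie above the job. The resulting class contains families of bandit processes, branching bandits and arbitrary fixed precedence networks, as well as recursive mixtures of these. A dynamic allocation index theorem holds throughout the class.

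*Keywords*: FORWARDS INDUCTION; DYNAMIC ALLOCATION INDICES; BRANCHING BANDITS; PRECEDENCE CONSTRAINTS; MARKOV DECISION PROCESSES; STOCHASTIC SCHEDULING

## 1. INTRODUCTION

*A development problem*

A project consists of finitely many uninterruptible tasks, subject to an arbitrary precedence relation. One task is performed at a time, and rewards at time $t$ are discounted by $a^t$ $(0<a<1)$. On completion a task may give rise to a random finite collection of self-contained ventures. Each venture is either a bandit process or a further project of the same kind. What should be done next, and when should the work be given up?

*An assembly problem*

Three jobs $e$, $b$ and $z$ each take one unit of time, and pay $0$, $1$ and $H$ respectively, where $H$ is large. Jobs $e$ and $b$ are available at once. Job $e$ succeeds with probability $\frac12$. Job $z$ becomes available when $b$ is complete and $e$ has succeeded. Which job should come first?

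A *forwards induction policy* treats either problem by finding a plan, with a stopping time, whose expected reward per unit of expected discounted time is greatest. It carries out that plan and then starts again. The forwards induction theorem of Gittins (1979) asserts that this is optimal for a simple family of alternative bandit processes. It leads to the dynamic allocation index (DAI) theorem of Gittins and Jones (1974). Gittins' informal explanation is that an opportunity which is passed over remains available. Both of our problems have that property. Yet forwards induction solves the first and fails in the second.

Section 11 of Gittins' paper asks which Markov decision processes have optimal forwards induction policies. The closest earlier sufficient conditions are of two kinds. One kind allows the supply of work to be random, but requires the constraints to form a forest. It includes out-forest scheduling (Glazebrook, 1976), random arrivals (Nash, 1973; Whittle, 1981) and branching bandits (Weiss, 1988; Bertsimas and Niño-Mora, 1996). The other kind allows any precedence relation, but requires it to be known in advance. It includes the decomposition of Sidney (1975) and its counterparts for search and for discounted costs (Kadane and Simon, 1977; Glazebrook and Gittins, 1981). Gittins (1982) surveys the early results. More recently, Tan *et al.* (2026) have obtained an index policy for series-parallel networks with a single terminal reward.

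There are also criteria which refer to the optimal policies or reward rates of a numerically specified problem. Among these are the condition of Whittle (1980), studied further by Glazebrook (1982), and the optimality condition of Glazebrook (1995). Glazebrook (1991) and Glazebrook and Gittins (1993) bound the loss from forwards induction when it is not optimal.

The present paper determines exactly which *rules of availability* make forwards induction optimal for all numerical data. We call them *branching networks*. Their sufficiency unites the two kinds of result above and covers mixtures, such as the development problem, which belong to neither. Their necessity shows that no further extension of this form is possible. To my knowledge both statements are new. The form of the characterization is modelled on those of matroids and antimatroids by greedy algorithms (Edmonds, 1971; Boyd and Faigle, 1990).

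Section 2 describes the model and Section 3 states the theorems. Sufficiency is proved in Sections 4 and 5, and necessity in Section 6. Section 7 returns to the examples. No earlier index theorem is used in the proofs.

## 2. JOB SYSTEMS

Let $\mathcal J$ and $\mathcal O$ be non-empty standard Borel spaces of *jobs* and *outcomes*. A *job system* assigns to each history $h$ a finite set $A(h)\subset\mathcal J$ of *available* jobs, none of which occurs in $h$. Histories are defined recursively. The empty sequence is a history, and if $h$ is one then so is $h(g,o)$, for every $g\in A(h)$ and $o\in\mathcal O$. The rule $A$ is Borel but otherwise arbitrary. We also write $h$ for the set of jobs in $h$.

A *specification* consists of a discount factor $a\in(0,1)$ and, for each job $g$, a real reward $r_g$, an outcome distribution $p_g$ and a duration $d_g(o)\in\{1,2,\ldots,\infty\}$, all Borel in their arguments. Starting $g$ at time $t$ yields $a^tr_g$. Its outcome $o$ is drawn from $p_g$ independently of the past, and the next decision is taken at time $t+d_g(o)$. At any decision time the controller may *retire*, after which nothing is earned. Policies may be randomized and may depend on the whole past.

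For a process started from $h$ at time zero, let $Z_n(h)$ be the supremum over policies of $E\sum a^t|r_g|$, summed over the jobs begun at times $t\ge n$. We require of every specification that

$$Z_0(h)<\infty\quad\text{and}\quad Z_n(h)\to0\quad\text{as }n\to\infty,\quad\text{for all }h. \tag{1}$$

This is automatic for bounded rewards.

The expected discounted time taken by $g$ is $w_g=E(1-a^{d_g})/(1-a)\ge1$. For a policy $\pi$ put

$$R(\pi)=E\sum a^tr_g,\qquad W(\pi)=E\sum a^tw_g\le(1-a)^{-1},$$

where the sums run over the jobs performed and $t$ is the starting time of $g$.

Following Gittins (1979, Section 8) and Whittle (1980), we calibrate the system by charging $\lambda$ per unit of working time. This is equivalent to letting the controller retire to a standard bandit process paying $\lambda$. Let $V_\lambda(h)$ be the supremum of $R-\lambda W$ over policies starting from $h$. Let $Q_\lambda(h,g)$ be the supremum over those which begin with $g$. Then

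$$V_\lambda(h)=\max\Big\{0,\max_{g\in A(h)}Q_\lambda(h,g)\Big\},\qquad Q_\lambda(h,g)=r_g-\lambda w_g+E\big[a^{d_g(o)}V_\lambda(h(g,o))\big]. \tag{2}$$

A job $g$ is *$\lambda$-optimal* at $h$ if $Q_\lambda(h,g)=V_\lambda(h)$. Retirement is $\lambda$-optimal if $V_\lambda(h)=0$. The original problem has $\lambda=0$.

We use two standard consequences of (1) and (2).

First, a policy attains $V_\lambda(h)$ if and only if almost surely all its decisions are $\lambda$-optimal. Indeed, finiteness of the choices gives Borel optimal policies for finite horizons, and hence $E[a^{t_n}Z_0(h_n)]\le Z_n(h)\to0$, where $t_n$ and $h_n$ are the time and history after $n$ jobs. The loss from a policy is therefore the expected discounted sum of the amounts by which its decisions fall short in (2). In particular, optimal policies exist.

Second, neither $V_\lambda$ nor $Q_\lambda$ increases if the controller may also *wait* between jobs, without reward or charge. For $V_\lambda\ge0$, so the accumulated net reward plus $a^tV_\lambda$ remains a supermartingale at decision times.

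A *stage* is a policy which begins with a job, its retirement time being read as the end of the stage. Its *rate* is $R/W$. The *index* $\nu(h)$ is the supremum of the rates of stages from $h$, with $\nu(h)=-\infty$ if $A(h)$ is empty.

Each $Q_\lambda(h,g)$ is convex in $\lambda$, with slopes between $-(1-a)^{-1}$ and $-1$. So when $A(h)$ is non-empty, $\nu(h)$ is the unique zero of $\max_gQ_\lambda(h,g)$. Stages of rate $\nu(h)$ therefore exist, and they are precisely the stages which are optimal for the charge $\nu(h)$. We call them *best stages*. The jobs with which they can begin form the set

$$\Gamma(h)=\{g\in A(h):Q_{\nu(h)}(h,g)=0\}.$$

Retirement is $\lambda$-optimal exactly when $\lambda\ge\nu(h)$, and no job is $\lambda$-optimal when $\lambda>\nu(h)$.

A *forwards induction policy* carries out a best stage if the index is positive, retires if it is negative, and may do either if it is zero. At the end of each stage the same rule is applied again.

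## 3. THE MAIN THEOREMS

An *assignment* is any map $\omega:\mathcal J\to\mathcal O$. A history *agrees* with $\omega$ if each job $g$ in it has outcome $\omega(g)$. Let $P_\omega$ be the countable set of jobs which occur in such histories. Assignments serve only to describe the rule $A$, and no probability measure on them is needed.

**Condition P** (*precedence*). For each $\omega$ there is a partial order on $P_\omega$ such that, whenever $h$ agrees with $\omega$, the set $A(h)$ consists of the minimal elements of $P_\omega\setminus h$.

Write ${\downarrow}g=\{f:f\le g\}$, and call its members other than $g$ the *prerequisites* of $g$. An *ideal* is a set closed downwards. Under Condition P the histories agreeing with $\omega$ are the finite ideals of $P_\omega$, listed in any order consistent with precedence. Thus ${\downarrow}g$ is finite, and the future of the process does not depend on the order in which past jobs were done.

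If $\omega'$ equals $\omega$ on a finite ideal of $P_\omega$, that set is also an ideal of $P_{\omega'}$ with the same order, since the histories confined to it are the same. For the same reason, the prerequisites of an available job are determined by the history so far.

A set $U\subset P_\omega$ *hangs from* $e$ if all its members are strictly above $e$, and every job comparable with a member of $U$ belongs to $U\cup{\downarrow}e$. Such a set is closed upwards. The empty set is regarded as hanging from every job.

**Condition C** (*confinement of chance*). If $\omega$ and $\omega'$ differ only at $e$, there are sets $U$ and $U'$, hanging from $e$ in $P_\omega$ and $P_{\omega'}$ respectively, such that $P_\omega\setminus U=P_{\omega'}\setminus U'$ as ordered sets.

A job system satisfying both conditions is a *branching network*.

**The Characterization Theorem.** *For a job system the following statements are equivalent.*

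(i) *The system is a branching network.*

(ii) *For every specification, and every $h$ with $A(h)$ non-empty, some one job is $\lambda$-optimal at $h$ for all $\lambda\le\nu(h)$.*

(iii) *For every specification, a policy is optimal if and only if it coincides almost surely with a forwards induction policy.*

(iv) *For every specification, at least one forwards induction policy is optimal.*

*If (i) fails then, for every $a$ sufficiently close to one, there is a specification with discount factor $a$ under which no forwards induction policy is optimal. It may be chosen to have bounded rewards, bounded non-random durations, and non-random outcomes apart from at most one toss of a fair coin.*

*If (i) holds and $A(h)$ is never empty, then (iii) also holds when retirement is forbidden, a forwards induction policy then being any succession of best stages.*

Statement (ii) is Whittle's condition. It must hold if a priority rule, whose ranking of the jobs does not involve $\lambda$, is to be optimal from every history against every standard bandit process. Hence the class of systems cannot be enlarged by using a different index.

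The meaning of Condition C is that the outcome of a job may create work, but cannot affect any work linked to a job which could have been done instead. When it fails, a job may be worth doing early for what it reveals about another. The value of that information depends on how readily the controller would retire, and so does the best order of work.

A *family of alternative branching networks* is a finite collection of them with disjoint sets of jobs, in which a job is available whenever it is available in its own network.

**The DAI Theorem for Branching Networks.** *In a family of alternative branching networks, under any specification, compute $\nu_i$ and $\Gamma_i$ for each network in isolation. A policy is optimal if and only if, almost surely, it retires only when $\max_i\nu_i\le0$, starts a job only when $\max_i\nu_i\ge0$, and always takes that job from $\Gamma_i$ for a network with greatest $\nu_i$. If jobs never run out and retirement is forbidden, the last requirement alone is necessary and sufficient.*

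## 4. THE TRUNK OF A BRANCHING NETWORK

In this section the system is a branching network. The system remaining after a history $h$ is then one too. Its ordered sets are $P_\omega\setminus h$, and a set hanging from a job outside $h$ is disjoint from $h$.

Paths and components in an ordered set will refer to the graph which joins comparable jobs. For $P=P_\omega$, let $N_e$ be the largest set hanging from $e$. It is the union of the components of $P\setminus{\downarrow}e$ which lie wholly above $e$. The *trunk* of $P$ is

$$K(P)=P\setminus\bigcup_eN_e .$$

It is an ideal containing all the minimal jobs.

If $x\notin K(P)$, choose $e$ minimal subject to $x\in N_e$. Then $e\in K(P)$, because $e\in N_f$ would give $f<e$ and $x\in N_f$. Also ${\downarrow}x\subset N_e\cup{\downarrow}e$. It follows that, for every job $x$, the set ${\downarrow}x\cap K(P)$ has a greatest element. We call it the *root* $\rho(x)$. The same observations give two properties of roots.

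(R1) If $z\le x$ then $\rho(z)\le\rho(x)$, and either $\rho(z)=\rho(x)$ or $z\in K(P)$.

(R2) Every member of a set hanging from $f$ has root $\rho(f)$.

*Lemma 1.* The ordered set $K(P_\omega)$ is the same for all $\omega$.

*Proof.* We first show that $K(P)=K(P\setminus U)$ when $U$ hangs from $e$. Clearly $U$ is disjoint from $K(P)$. If $N$ hangs from $f$ in $P$, then either $f\in U$ and $N\subset U$, or $N\setminus U$ hangs from $f$ in $P\setminus U$.

Conversely, let $N$ hang from $f$ in $P\setminus U$. If $e\in N$, then ${\downarrow}e\subset N\cup{\downarrow}f$, and so $N\cup U$ hangs from $f$ in $P$. If $e\notin N$, then $N$ is disjoint from ${\downarrow}e$, being closed upwards in $P\setminus U$. No member of $N$ is then comparable with a member of $U$, and $N$ itself hangs from $f$ in $P$. This proves the assertion. By Condition C, the trunk is unaffected by changing finitely many outcomes.

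Now let $\omega$ and $\omega'$ be arbitrary, and let $x\in K(P_\omega)$. For each of the finitely many $e<x$ there is a path in $P_\omega\setminus{\downarrow}e$ from $x$ to a job not above $e$. Take a finite ideal containing $x$ and these paths. Let $\omega''$ equal $\omega$ on this ideal and $\omega'$ elsewhere. The paths persist in $P_{\omega''}$, so $x\in K(P_{\omega''})=K(P_{\omega'})$, with the same prerequisites. Symmetry completes the proof. ∎

We write $K$ for the common trunk. The next lemma says that a job which is worth doing now can never become unprofitable. Its proof uses the fact that interruptions do not help against a fixed charge, as in Weber (1992).

*Lemma 2.* If $g\in A(h)$, and $h'$ is an extension of $h$ which omits $g$ (possibly $h'=h$), then

$$Q_\lambda(h,g)\le V_\lambda(h)+Q_\lambda(h',g). \tag{3}$$

*Proof.* By passing to the remaining system we may suppose that $h$ is empty. Put $I=K\cap h'$, which is an ideal of $K$. Under any assignment, call a job *old* if its root is in $I$, and *new* otherwise. Whether an available job is old or new can be read from its prerequisites, and hence from the history. Since $g\in K\setminus I$, it is new.

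By (R1) the old jobs form an ideal. So the old jobs of any history, taken in order with their outcomes, themselves form a history.

We claim that the new jobs of any history $k$, taken in order with their outcomes, may be appended to $h'$. Start with an assignment agreeing with $k$. Change the outcomes of the jobs of $h'$ to those recorded in $h'$, one at a time and in order. When the turn of $f$ comes, the assignment agrees with the part of $h'$ preceding $f$. Both before and after the change, therefore, $f$ is present, ${\downarrow}f\subset h'$, and $f$ is old. By (R2) the sets hanging from $f$ contain only old jobs. Condition C now shows that the change leaves the new jobs, their prerequisites and their outcomes as they were.

At the end we have an assignment agreeing with $h'$, under which all the jobs of $h'$ are old. By (R1), each prerequisite of a new job of $k$ is either an earlier new job of $k$ or a member of $I\subset h'$. This proves the claim.

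Let $\pi$ be a policy which begins with $g$. We form two policies, each of which simulates $\pi$. The first starts from $h'$ and performs the new jobs called for by $\pi$. When an old job is called for, it draws the outcome privately and waits for the corresponding duration. The second starts from the empty history, performs the old jobs, and simulates the new ones in the same way.

Both policies are feasible, and their expected net rewards add up to that of $\pi$. The first begins with $g$ at time zero, so it earns at most $Q_\lambda(h',g)$. The second earns at most $V_\lambda(h)$. ∎

## 5. THE OPTIMALITY OF FORWARDS INDUCTION

*Lemma 3.* In a branching network, $V_\lambda(h)-Q_\lambda(h,g)$ is a non-decreasing function of $\lambda$ for every $g\in A(h)$.

*Proof.* Fix $\mu$ and put $D=\{h:V_\mu(h)=0\}$. Let $L(h)$ be the least value of $W$ among policies from $h$ which retire only in $D$. With the notation

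$$T_gL(h)=w_g+E\big[a^{d_g(o)}L(h(g,o))\big],$$

we have $L=0$ on $D$, and $L=\min_gT_gL$ elsewhere. In both cases $L\le T_gL$ for every available $g$.

Call $g\in A(h)$ *unavoidable* at $h$ if neither $h$ nor any extension of $h$ omitting $g$ belongs to $D$. We show that

$$L(h)=T_gL(h)\quad\text{whenever }g\text{ is unavoidable at }h. \tag{4}$$

(This resembles the least action principle for abelian networks; see Bond and Levine, 2016.) For fixed $g$, let $m$ be the supremum of $T_gL(h)-L(h)$ over such $h$. It is finite because $L$ is bounded. Given such an $h$, choose $f$ with $L(h)=T_fL(h)$. If $f=g$ the difference is zero. Otherwise each of $f$ and $g$ remains available after the other, and $g$ remains unavoidable after $f$. Hence

$$T_gL(h)\le T_gT_fL(h)=T_fT_gL(h)\le T_fL(h)+am=L(h)+am .$$

The first equality holds because the two orders give the same joint distribution of outcomes, the same total duration and the same future. Thus $m\le am$, which proves (4).

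Now take $\lambda>\mu$, and suppose that $f$ is $\lambda$-optimal at a history $k$. By Lemma 2, $Q_\lambda(k',f)\ge0$ at every extension $k'$ omitting $f$. Then $Q_\mu(k',f)>0$, so $f$ is unavoidable at $k$. Iterating (4) along an optimal policy $\pi_\lambda$ for the charge $\lambda$, started from $h$, gives

$$W(\pi_\lambda)\le L(h)\qquad(\lambda>\mu).$$

On the other hand, let $\pi$ begin with $g$ and then proceed optimally for the charge $\mu$. It retires only in $D$, so $W(\pi)\ge L(h)$.

The functions $V_\lambda(h)$ and $Q_\lambda(h,g)$ are convex and Lipschitz in $\lambda$. The number $-W(\pi_\lambda)$ is a subgradient of the first at $\lambda$, and $-W(\pi)$ is a subgradient of the second at $\mu$. If both functions are differentiable at $\mu$, letting $\lambda\downarrow\mu$ gives

$$-\frac{\partial}{\partial\mu}V_\mu(h)\le L(h)\le-\frac{\partial}{\partial\mu}Q_\mu(h,g).$$

Their difference thus has a non-negative derivative almost everywhere, and the lemma follows. ∎

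*Proof that (i) implies (ii).* For $g\in\Gamma(h)$, the non-negative difference in Lemma 3 vanishes at $\lambda=\nu(h)$. It therefore vanishes for all smaller $\lambda$. ∎

*Proof that (ii) implies (iii) and (iv).* We first show that

$$\text{for every }\lambda\le\nu(h),\text{ the set of }\lambda\text{-optimal jobs at }h\text{ is }\Gamma(h). \tag{5}$$

We break ties by a single bonus, a device which Fudenberg and He (2026) also use for simple families. Let $g$ be $\lambda$-optimal, and add $\varepsilon>0$ to $r_g$. This raises $Q_\lambda(h,g)$ by $\varepsilon$, raises every other $Q_\lambda(h,f)$ by at most $a\varepsilon$, and does not lower the index. Now $g$ is the only $\lambda$-optimal job. By (ii) it is $\mu$-optimal in the modified problem for all $\mu\le\nu(h)$. Letting $\varepsilon\to0$ gives the same conclusion in the original problem. A job which is optimal for one charge not exceeding $\nu(h)$ is thus optimal for all of them, and this is (5).

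Consequently a policy is optimal exactly when, almost surely, it retires only where $\nu\le0$, starts jobs only where $\nu\ge0$, and takes them from $\Gamma$.

A best stage of rate $\lambda\ge0$ uses only $\lambda$-optimal jobs. It therefore starts jobs only where $\nu\ge\lambda$, and by (5) takes them from $\Gamma$. So every forwards induction policy is optimal.

Conversely, suppose that an optimal policy starts a job at $h$, and put $\lambda=\nu(h)\ge0$. Follow the policy until the first later decision time at which $\nu\le\lambda$. It does not retire before then, and by (5) all its jobs are $\lambda$-optimal. Stopping at that time is also $\lambda$-optimal. This portion of the policy is therefore a best stage. Repeating the construction exhibits the policy as a forwards induction policy. This proves (iii), and (iii) implies (iv) because optimal policies exist. ∎

*The case without retirement.* Suppose that (i) holds and $A(h)$ is never empty. For $\lambda\le0$ the function $V_\lambda+\lambda/(1-a)$ lies between $-Z_0$ and $Z_0$, and it decreases as $\lambda\downarrow-\infty$. By (2) and monotone convergence, its limit satisfies the optimality equation of the problem without retirement. Since $E[a^{t_n}Z_0(h_n)]\to0$ under every policy, the limit is the value of that problem.

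The shortfall of a job in that problem is therefore the limit of $V_\lambda(h)-Q_\lambda(h,g)$, and every job in $\Gamma(h)$ is optimal. The bonus argument above, with $\lambda=-\infty$ denoting this problem, shows that no other job is optimal. The division into best stages is unchanged. ∎

*Proof of the DAI theorem.* The ordered sets of a family are disjoint unions of those of its members, so the family is a branching network. Let $g$ be available in network $i$. Splitting a policy among the networks by simulation, as in Lemma 2, gives

$$Q^i_\lambda(g)\le Q_\lambda(g)\le Q^i_\lambda(g)+\sum_{j\ne i}V^j_\lambda .$$

Here superscripts refer to networks in isolation, and the histories are suppressed. At $\lambda=\max_j\nu_j$ the sum vanishes. Hence the index of the family is $\max_j\nu_j$, and its set $\Gamma$ is the union of the $\Gamma_i$ for which $\nu_i$ is greatest. The description of optimal policies just obtained gives the theorem. ∎

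## 6. THE NECESSITY OF THE TWO CONDITIONS

Call a specification *elementary* if it has bounded rewards, bounded non-random durations, and non-random outcomes except that one job may have two equally likely outcomes. Throughout this section we make the following assumption.

(H) There are discount factors arbitrarily close to one for which every elementary specification has an optimal forwards induction policy.

We shall deduce Conditions P and C. This proves both that (iv) implies (i) and the assertion of the theorem about the failure of (i).

It is convenient to admit jobs which take no time. A *test problem* starts from a history $h$ and permits only a finite set $F$ of further jobs, with outcome distributions of the elementary kind. Job $f$ has a reward $c_f$ and a factor $\beta_f\in(0,1]$. Performing $f_1,\ldots,f_m$ and then retiring earns

$$\sum_i c_{f_i}\beta_{f_1}\cdots\beta_{f_{i-1}} .$$

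We consider only deterministic policies, of which there are finitely many. One policy *extends* another if, for each realization, the run of the second is an initial segment of the run of the first.

*Lemma 4.* In a test problem put $c'_f=c_f+\kappa(1-\beta_f)$, where $\kappa>0$. Then some optimal policy for the rewards $c'$ extends some optimal policy for the rewards $c$.

*Proof.* The set of $(c,\beta)$ for which the conclusion holds is closed, so it suffices to treat a dense set. We may therefore take $\beta_f=a^{d_f}$, with positive integers $d_f$ and with $a$ as in (H).

The rate of a stage is linear in $c$, and the coefficient belonging to its first job is strictly the largest. Avoiding finitely many hyperplanes, we may suppose that stages from the same history with different first jobs have different rates. At each reachable history $k$ where a job of $F$ is available, all best stages of the test problem then begin with the same job $\gamma(k)$. Passing from $c$ to $c'$ adds $\kappa(1-a)$ to every rate, so it leaves $\gamma$ unchanged.

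We claim that, for either set of rewards, $\gamma(k)$ is optimal whenever the value at $k$ is positive. Define an elementary specification of the whole system as follows.

* Jobs in $F\setminus k$ keep their test data.
* Jobs in $k$ have unit duration and their recorded outcomes. Their rewards are positive, decrease strictly along $k$, and exceed $r_f/w_f$ for all $f\in F\setminus k$.
* Every other job has unit duration, a fixed outcome and reward $-M$, where $M$ exceeds the sum of the absolute rewards already assigned.

Jobs of the third kind have $Q_\lambda<0$ for all $\lambda\ge0$. They are thus used neither by optimal policies nor by forwards induction policies. The rate of a stage is a weighted average of the ratios $r_f/w_f$ of the jobs it uses. Every forwards induction policy therefore passes through $k$ in stages of one job each, and then chooses $\gamma(k)$. By (H) one such policy is optimal, which proves the claim.

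For either set of rewards it is now optimal to follow $\gamma$ until the value is zero. Since $c'\ge c$, the value for $c'$ is positive wherever the value for $c$ is, and the lemma follows. ∎

*Lemma 5.* Condition P holds.

*Proof.* Fix $\omega$ and use its outcomes throughout. Call a set of jobs *feasible* if it is the set of jobs in a history.

First, let $h$ be a history of $n$ jobs, and suppose that $g\notin h$ belongs to a feasible subset of $h\cup\{g\}$. We show that $g\in A(h)$. Take the test problem from the empty history with $F=h\cup\{g\}$. Give the jobs of $h$ the factor $\frac12$ and positive rewards which decrease strictly along $h$. Put $\beta_g=2^{-n-1}$, and make $c_g$ so negative that every run containing $g$ has negative value. The only optimal run for $c$ is $h$.

Passing to $c'$ adds $\kappa(1-\prod\beta_f)$ to the value of a run, the product being over its jobs. For large $\kappa$, every optimal run for $c'$ therefore contains $g$. By Lemma 4 one of them extends $h$, so $g\in A(h)$.

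Second, we show that each $g\in P_\omega$ belongs to a least feasible set. Otherwise there are distinct sets $X$ and $Y$, each minimal among feasible sets containing $g$. Choose $e\in X\setminus Y$ and take $F=X\cup Y$. Put $c_g=1$ and $c_e=-\frac12$. For $f\in Y\setminus X$ put $c_f=-2$ and $\beta_f=1-2/\kappa$, where $\kappa>2$. All other rewards are zero and all other factors are one.

Under $c$, a run with job set $X$ earns $\frac12$, while a run meeting $Y\setminus X$ has negative value. By the minimality of $X$, every optimal run has job set $X$, and so contains $e$.

Under $c'$, the jobs of $Y\setminus X$ have reward zero. Put $q=(1-2/\kappa)^{|Y|}$. A run with job set $Y$ earns at least $q$, and a run containing $e$ earns at most $1-q/2$. For large $\kappa$ no optimal run contains $e$. This contradicts Lemma 4.

Let ${\downarrow}g$ be the least feasible set containing $g$, and define $f\le g$ to mean $f\in{\downarrow}g$. This relation is reflexive and transitive. It is antisymmetric because, by minimality, $g$ comes last in any history with job set ${\downarrow}g$. If $g\in A(h)$ then ${\downarrow}g\subset h\cup\{g\}$. For $g\notin h$ the converse was proved in the first step. This is Condition P. ∎

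*Lemma 6.* Condition C holds.

*Proof.* Let $\omega$ and $\omega'$ differ only at $e$. If $e\notin P_\omega$, the two assignments have the same histories and there is nothing to prove. Otherwise ${\downarrow}e$ is the same for both. Let $h$ list the prerequisites of $e$, and put

$$P=P_\omega\setminus{\downarrow}e,\qquad P'=P_{\omega'}\setminus{\downarrow}e .$$

The jobs of $P$ not above $e$ form an ideal $B$. Their prerequisites omit $e$, so the corresponding ideal of $P'$ is also $B$, with the same order. Fix a minimal job $b$ of $B$. Both $b$ and $e$ are available at $h$.

*Step 1: the marginal value of $b$ does not depend on the outcome of $e$.* Let $F$ be a finite subset of $P\cup P'$ containing $b$, and let $c\in\mathbb R^F$. Write $c(I)=\sum_{f\in I}c_f$. For $S=P$, $P'$ or $B$, consider the ideals $I$ of $S$ contained in $F$, and define

$$u_S=\max_{I\not\ni b}c(I),\qquad v_S=\max_{I\ni b}c(I),\qquad \delta_S=v_S-u_S .$$

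We shall prove that

$$\delta_P=\delta_{P'}. \tag{6}$$

Changing $c_b$ shifts both sides equally, so take $c_b=0$.

The identity $c(I\cup J)+c(I\cap J)=c(I)+c(J)$ has two consequences. Applied to maximizers for $u_P$ and $v_B$, it gives $\delta_B\le\delta_P$. Applied to a maximizer $I$ for $u_P$ or $u_B$, and a maximizer $J$ for $v_P$, it shows that $I\cup J$ is also a maximizer for $v_P$. The same statements hold for $P'$.

Suppose that (6) is false, and choose $0<\varepsilon<|\delta_P-\delta_{P'}|/8$. Let bars denote averages over $P$ and $P'$. Consider the test problem from $h$ with jobs $F\cup\{e\}$, in which the assignments $\omega$ and $\omega'$ are equally likely. Put $\beta_b=\frac12$ and let all other factors be one. Give $b$ the reward $s$, give $e$ the reward $\theta=u_B-\bar u-\varepsilon$, and give each other job $f$ the reward $c_f$.

A run containing $b$ earns $s$ plus the average of two sums: the rewards of the jobs preceding $b$, and the rewards of all its jobs other than $b$. Nothing random happens before $e$, so policies fall into three types.

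(a) Policies which perform neither $b$ nor $e$ earn at most $u_B$.

(b) Policies which perform $b$ without first performing $e$ earn at most
$$s+\tfrac12u_B+\tfrac12\max(v_B,\ \theta+\bar v)\le u_B+s+\tfrac12\bar\delta .$$
One of them earns $u_B+s+\frac12(\bar\delta-\varepsilon)$. It performs a maximizer for $u_B$, then $b$, then $e$, and then completes a maximizer for $v_P$ or $v_{P'}$ according to the outcome.

(c) Policies which perform $e$ without first performing $b$ earn at most $\theta+\max\{u_S,\ s+\frac12(u_S+v_S)\}$ when the outcome gives the ordered set $S$. Since maximizers may be nested, these bounds are attained by starting with $e$. The best expected reward of this type is therefore
$$u_B-\varepsilon+\tfrac12\big(s+\tfrac12\delta_P\big)^++\tfrac12\big(s+\tfrac12\delta_{P'}\big)^+ .$$

When $s=-\frac12\bar\delta$, types (a) and (b) earn at most $u_B$. Type (c) attains $u_B-\varepsilon+|\delta_P-\delta_{P'}|/8>u_B$. So every optimal policy is of type (c).

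When $s$ is large, type (c) earns at most $u_B+s+\frac12\bar\delta-\varepsilon$. This is less than type (b) attains, so no optimal policy is of type (c).

Since $b$ alone has a factor less than one, increasing $s$ is exactly the change of rewards in Lemma 4. An extension of a policy of type (c) is again of type (c), so we have a contradiction. This proves (6).

*Step 2: the marginal value determines the component of $b$.* Let $x<y$ belong to the component of $b$ in $P$. We show that both jobs belong to $P'$ and that $x<y$ there.

Choose for $F$ a finite connected ideal of $P$ containing $b$, $x$ and $y$, for example the downward closure of paths joining them. Define

$$\mathcal C=\{c\in\mathbb R^F:\ c(F)=0,\ \ c(I)<0\text{ for every non-empty proper ideal }I\text{ of }F\}.$$

This set is open in the hyperplane $c(F)=0$. Write $1_f$ for the unit vector at $f$. Since $F$ is connected, $\mathcal C$ contains the vector $c^0=\sum(1_g-1_f)$, summed over all pairs $f<g$ in $F$. It also contains $1_y-1_x+\eta c^0$ for every $\eta>0$.

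For $c\in\mathcal C$ we have $u_P=v_P=0$. By (6), $u_{P'}=v_{P'}$. So there are ideals $I\not\ni b$ and $J\ni b$ of $P'$, both of which maximize $c$ among the ideals of $P'$ contained in $F$.

For a dense set of $c$ in $\mathcal C$, distinct subsets of $F$ have equal sums only when they are $\emptyset$ and $F$. For these $c$ we must have $I=\emptyset$ and $J=F$. Thus $F$ is an ideal of $P'$, and $c(I')\le0$ for every ideal $I'\subset F$ of $P'$. Let $c$ tend to $1_y-1_x$. It follows that every such ideal containing $y$ contains $x$, and so $x<y$ in $P'$.

By symmetry, the component of $b$ is the same ordered set in $P$ and in $P'$.

*Step 3.* Every component which meets $B$ contains a minimal job of $B$. The components meeting $B$ are therefore the same in $P$ and $P'$. Let $U$ and $U'$ be the unions of the remaining components. They lie wholly above $e$, and so hang from $e$.

It remains to compare the relations between the common components and ${\downarrow}e$. A job of $B$ has the same prerequisites under both assignments. Any other job in these components lies above the whole of ${\downarrow}e$ under both. Hence $P_\omega\setminus U=P_{\omega'}\setminus U'$ as ordered sets. ∎

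This completes the proof of the Characterization Theorem.

## 7. THE DEVELOPMENT AND ASSEMBLY PROBLEMS

Consider first a simple family of bandit processes with standard Borel state spaces. Let the job $(i,t,x)$ be the continuation of process $i$ at process time $t$ in state $x$, its outcome being the next state. Each $P_\omega$ is a disjoint union of chains, and changing an outcome alters only the part of one chain above the job concerned. The family is thus a branching network.

Suppose that each process has finite expected discounted absolute reward from every state. If $R_i(t)$ is the reward of process $i$ after $t$ further continuations, then

$$Z_n\le\sum_iE\sum_ta^{\max(t,n)}|R_i(t)|\to0,$$

so (1) holds. The case without retirement now gives both theorems of Gittins (1979).

For branching bandits the ordered sets are forests, and $U$ is the set of descendants of $e$. For a fixed precedence relation, $U$ is empty.

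In the development problem, label each job by its place in its venture and by the sequence of jobs and outcomes which created that venture. Place each venture above the job which created it. The jobs of all the ventures descended from $e$ hang from $e$, and nothing else depends on the outcome of $e$. Subject to (1), forwards induction is therefore optimal. This holds however the tasks within each project are interlocked, and even if the ventures created by a task are correlated with its duration. Separate projects may be compared by their separate indices.

The assembly problem satisfies Condition P. It violates Condition C, since the outcome of $e$ decides the presence of $z$, and $z$ also requires $b$. For large $H$ the best stage performs $e$, stops after a failure, and performs $b$ and $z$ after a success. This stage has $W=1+\frac12a+\frac12a^2$. The other deterministic stages which can reach $z$ earn the same expected amount from $z$, but have $W=1+a+\frac12a^2$. Forwards induction thus begins with $e$ and earns $a+\frac12a^2H$ in all. Beginning with $b$ earns $1+\frac12a^2H$, which is greater.

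## 8. POSSIBLE FURTHER DEVELOPMENTS

(i) The characterization concerns optimality for all specifications. Outside the class, forwards induction may still be optimal for restricted data. If only one of two jobs may ever be performed, for example, Condition P fails, yet forwards induction is optimal whenever the two durations are equal. The networks of Tan *et al.* (2026) likewise admit an index policy for a special pattern of rewards. The systems for which forwards induction is optimal whenever all durations equal one are not classified here.

(ii) The counterexamples of Section 6 choose durations and probabilities as well as rewards. It would be interesting to know whether, for a finite system which is not a branching network, almost every choice of the other data admits rewards for which forwards induction fails.

(iii) The theorems reduce optimization to the search for a best stage, but do not make that search easy within a large trunk. Efficient methods for special classes of trunk would be useful.
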